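# How large is the Hellinger risk of a histogram, and how close can one get to the oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé and Rozenholc showed that the squared Hellinger risk of a histogram with $D$ bins is at most its bias plus $(D-1)/(2n)$, and they evaluated this risk when all expected counts are large. We evaluate it up to a relative error $O(1/n)$, uniformly over all densities and partitions. We also determine the best constant that can replace $1/2$. It is $1-1/\sqrt2$ if all sample sizes are allowed, and an explicit Poisson constant close to $0.228$ for large samples. We then show that, for every density on $[0,1]$, a data-driven number of bins attains the exact risk of the best regular histogram, up to a universal factor and a remainder of order $1/n$. No logarithmic term and no bound on the number of bins is needed. Asymptotically, the factor can be brought arbitrarily close to 3, and no method can bring it below 3.

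*Key words and phrases.* Regular histogram, Hellinger risk, best constant, oracle inequality, model selection.

## 1 Introduction

Anyone who draws a histogram may ask two questions. How large is its error for a given partition? How much is lost when the data choose the partition? For the squared Hellinger loss $h^2$, the standard answer to the first question is Theorem 1 of Birgé and Rozenholc (2002). If $\hat f_{\mathcal I}$ is the histogram built from $n$ observations with density $f$ on a partition $\mathcal I$ with $D$ bins, and $\bar f_{\mathcal I}$ is its expectation, then

$$\mathbb E\big[h^2(f,\hat f_{\mathcal I})\big]\le h^2(f,\bar f_{\mathcal I})+\frac{D-1}{2n}.\tag{1.1}$$

Their theorem also gives an asymptotic evaluation, with $1/8$ in place of $1/2$, when the smallest expected count tends to infinity.

This leaves a factor 4 between the two statements. It also gives no lower bound when some bins are nearly empty, which is precisely when (1.1) can be of the wrong order. The second question suffers as a result, since a selection rule that matches the right-hand side of (1.1) need not match the risk of the best histogram. Birgé and Rozenholc obtain the latter comparison, their inequality (2.14), only for large $n$ and under restrictions on $f$.

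The aim of this paper is to close these gaps.

- Theorem 1 gives a formula for the risk that holds for all densities and partitions, together with the best constants in (1.1).
- Theorem 2 shows that the smallest of these risks over all regular partitions can be attained from the data, up to a constant factor and $O(1/n)$, for all $f$ and $n$.
- Theorem 3 and its corollary show that the best asymptotic value of this factor is 3.

Section 2 treats a given partition and Section 3 the choice of the number of bins. Section 4 relates the results to earlier work and credits the ideas we borrow. The proofs are in the Appendix.

## 2 The risk for a given partition

### 2.1 Histograms, risks and oracles

Let $X_1,\dots,X_n$ be independent with distribution $P$ and density $f$ with respect to a measure $\mu$. We write $\|\cdot\|$ for the norm of $\mathbb L_2(\mu)$ and

$$h^2(f,g)=\tfrac12\big\|\sqrt f-\sqrt g\big\|^2=1-\int\sqrt{fg}\,d\mu .$$

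Let $\mathcal I=\{I_1,\dots,I_D\}$ be a partition with $0<\mu(I_j)<\infty$. Let $N_j$ be the number of observations in $I_j$ and $p_j=P(I_j)$. We set

$$\hat f_{\mathcal I}=\sum_j\frac{N_j}{n\mu(I_j)}\mathbb 1_{I_j},\qquad \bar f_{\mathcal I}=\sum_j\frac{p_j}{\mu(I_j)}\mathbb 1_{I_j},\qquad R_n(f,\mathcal I)=\mathbb E\big[h^2(f,\hat f_{\mathcal I})\big].$$

When $\mu$ is Lebesgue measure on $[0,1]$ and $\mathcal I=\mathcal I_D$ consists of $D$ intervals of equal length, we write $\hat f_D$, $\bar f_D$ and $R_n(f,D)$. A *rule* $\hat D$ is a possibly randomized function of the sample with values in the positive integers. Its risk and the risk of the *oracle* are

$$R_n(f,\hat D)=\mathbb E\big[h^2(f,\hat f_{\hat D})\big]\qquad\text{and}\qquad R_n^*(f)=\inf_{D\ge1}R_n(f,D).$$

### 2.2 Hellinger risk

The flatness of $f$ on the $j$-th bin is measured by

$$\rho_j=\frac{1}{\sqrt{p_j\,\mu(I_j)}}\int_{I_j}\sqrt f\,d\mu\in[0,1],$$

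with $\rho_j=1$ if $p_j=0$. For a Poisson variable $Z_\lambda$ with mean $\lambda\ge0$, let

$$\psi(\lambda)=\tfrac12\,\mathbb E\Big[\big(\sqrt{Z_\lambda}-\sqrt\lambda\big)^2\Big]=\lambda-\sqrt\lambda\;\mathbb E\sqrt{Z_\lambda}.$$

By Lemma 2 below, $\psi$ tends to $1/8$ at infinity and attains its maximum $c_*$ at some point $\lambda_*$, with $0.226<c_*\le0.24$. Numerically, $c_*\approx0.228$ and $\lambda_*\approx1.1$; these two approximations are not used in the proofs. Finally, let

$$c_0=1-1/\sqrt2=0.2928\ldots,\qquad \gamma_n=e\,(1-1/n)^{n-1},\qquad\gamma_1=e.$$

The sequence $\gamma_n$ is decreasing, and $1\le\gamma_n\le n/(n-1)$.

**Theorem 1** *The following statements hold for every $n\ge1$, density $f$ and partition $\mathcal I$.*

*(i) For some $\theta$ with $1-18/n\le\theta\le\gamma_n$,*

$$R_n(f,\mathcal I)=h^2(f,\bar f_{\mathcal I})+\frac\theta n\sum_{j=1}^D\rho_j(1-p_j)\,\psi(np_j).\tag{2.1}$$

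*(ii) We have*

$$R_n(f,\mathcal I)\le h^2(f,\bar f_{\mathcal I})+\min\{c_0,\gamma_nc_*\}\,\frac{D-1}{n}.\tag{2.2}$$

*Both $c_0$ and $c_*$ are optimal. Equality holds, with constant $c_0$, when $D=2$, $n\in\{1,2\}$, $p_1=p_2$ and $f=\bar f_{\mathcal I}$. For every partition with $(D-1)\lambda_*\le n$, some density $f=\bar f_{\mathcal I}$ has risk at least $(1-18/n)\,c_*(D-1)/n$.*

*(iii) With $V=\sum_j(1-p_j)\min\{p_j,1/n\}$,*

$$\max\big\{h^2(f,\bar f_{\mathcal I}),\,V/12\big\}\le R_n(f,\mathcal I)\le h^2(f,\bar f_{\mathcal I})+V.\tag{2.3}$$

*Remark:* When $n\min_jp_j\to\infty$, the last term of (2.1) is equivalent to $\sum_j\rho_j(1-p_j)/(8n)$. For a fixed partition with $D\ge2$ and a fixed $f\ne\bar f_{\mathcal I}$, this is smaller than $(D-1)/(8n)$ by a constant factor. The factor $1+o(1)$ in formula (2.9) of Birgé and Rozenholc must therefore multiply the whole right-hand side. In that form their formula follows from (2.1), because $\sum_j(1-\rho_j)\le h^2(f,\bar f_{\mathcal I})/\min_jp_j$.

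## 3 From a given partition to a selected one

### 3.1 What can and cannot be achieved

From now on, densities are defined on $[0,1]$ and partitions are regular. By (2.3), the risk depends on the number of bins that the sample is likely to occupy, which may be much smaller than $D$ or even $\log D$. A rule that competes with the oracle cannot, therefore, pay a price that grows with $D$.

**Theorem 2** *For each $\varepsilon>0$ there are a constant $C_\varepsilon$ and, for each $n\ge1$, a rule $\hat D$ such that every density $f$ on $[0,1]$ satisfies both*

$$R_n(f,\hat D)\le C_\varepsilon\Big[R_n^*(f)+\frac1n\Big]\tag{3.1}$$

*and*

$$R_n(f,\hat D)\le\inf_{D\ge1}\Big\{(3+\varepsilon)R_n(f,D)+C_\varepsilon\frac{1+\log D}{n}\Big\}.\tag{3.2}$$

The factor 3 cannot be lowered, even for densities bounded away from zero and infinity.

**Theorem 3** *Let $\varepsilon\in(0,1)$ and let $f_0$ be a density. There are $B$ and $n_0$ with the following property. For every $n\ge n_0$ and every rule $\hat D$, some density $f$ with $1/B\le f\le B$ and $\|f-f_0\|_1\le\varepsilon$ satisfies*

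$$R_n(f,\hat D)\ge(3-\varepsilon)\min_{D\le\sqrt n}R_n(f,D)+n^{-2/3}.$$

Let $\mathcal F$ be the set of densities that do not coincide almost everywhere with a step function on a regular partition.

**Corollary 1** *The rules of Theorem 2 satisfy $\limsup_n R_n(f,\hat D)/R^*_n(f)\le3+\varepsilon$ for every $f\in\mathcal F$. For any sequence of rules, this upper limit is at least 3 on a set of densities that is residual, and in particular dense, for the $\mathbb L_1$-distance.*

### 3.2 The selection procedure

The rule depends on an integer $m\ge2$, chosen according to $\varepsilon$, and on a constant $A=A(m)$ provided by Lemma 4. If $n<m^2$, take $\hat D=1$. Otherwise set

$$n_2=\lfloor n/m^2\rfloor,\qquad n_1=n-n_2,\qquad\nu=n_2/(16m^3).$$

Let $t_D$ be the regular histogram with $D$ bins built on the first $n_1$ observations, and $k_D$ its number of nonempty bins. Let $P'$ be the empirical distribution of the other $n_2$ observations. We call the set of integers in $[2^l,2^{l+1})$ the $l$-th *octave*.

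**Step 1.** Let $\mathcal D$ consist of 1 and of all $D$ such that $1/144\le D|X_i-X_j|\le1$ for some $i,j\le n_1$. This set is finite. Each pair contributes to at most 9 octaves, so $\mathcal D$ meets at most $5n^2$ octaves.

**Step 2.** Form a finite list of densities $g_a$ with weights $\Delta_a$. It has entries of two kinds.

- For each $D\in\mathcal D$, enter $t_D$ with weight $2\log D$.
- For each $1\le k\le n_1$ and each $l$, consider the functions $\sqrt{t_D}$ with $D\in\mathcal D$ in the $l$-th octave and $k_D\le k$. Extract greedily a maximal subset $\mathcal N_{k,l}$ whose mutual $\mathbb L_2$-distances are at least $\sqrt{k/n}$. Enter the corresponding densities with weight $Ak$.

**Step 3.** Let $D(a)$ be the smallest minimizer of $h^2(g_a,\hat f_D)$ over $D\in\mathcal D$, and let $e_a$ be the minimum. Set

$$\mathrm{pen}(a)=m\,(\Delta_a/\nu+e_a).$$

**Step 4.** For entries $a_1,\dots,a_m$, let $z=m^{-1}\sum_i\sqrt{g_{a_i}}$ and

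$$\phi_{a_1,\dots,a_m}=\sqrt{g_{a_1}}/z-1,$$

with $\phi=0$ where $z=0$. Choose a probability $q$ on the list such that, for every entry $b$,

$$\mathbb E_q\big[P'\phi_{b,a_2,\dots,a_m}\big]\le\mathrm{pen}(b)-\mathbb E_q[\mathrm{pen}(a)].\tag{3.3}$$

Here $\mathbb E_q$ means that $a,a_2,\dots,a_m$ are drawn independently from $q$. Finally, draw $\hat a$ from $q$ and set $\hat D=D(\hat a)$.

Such a $q$ exists by the theorem of Nash (1951) on symmetric games. It states that if $U(a_1;a_2,\dots,a_m)$ is a function on a finite set, symmetric in its last $m-1$ arguments, then some $q$ satisfies $\mathbb E_qU(b;a_2,\dots,a_m)\le\mathbb E_qU(a_1;a_2,\dots,a_m)$ for all $b$. Take $U=P'\phi_{a_1,\dots,a_m}-\mathrm{pen}(a_1)$. Since $\mathbb E_q\phi_{a_1,\dots,a_m}=0$ by exchangeability, this gives (3.3). Taking the lexicographically smallest solution makes $q$ measurable.

## 4 Comparison with earlier results

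### 4.1 Historical remarks

**A given partition.** To our knowledge, (1.1) has remained the reference bound; it is the one used in Birgé (2006b). Our proof starts from the bin-by-bin identity of Birgé and Rozenholc and replaces their Taylor expansions by an exact integral representation. Moments of the square root of a Poisson variable are a classical subject (Anscombe, 1948). That bins with bounded expected counts can determine worst-case constants is known for Kullback–Leibler loss (Braess and Sauer, 2004). Mourtada (2025, Lemma 4) bounds the Hellinger error of empirical frequencies in terms of $\sum_j\min\{np_j,1\}$, so the upper bound in (2.3) is essentially known. The main content of Theorem 1 lies in (2.1) and (2.2).

**Selection.** The results of Castellan (1999), and the sharp Kullback–Leibler inequalities of Saumard and Navarro (2018), require $f$ to be bounded away from zero. Baraud and Birgé (2009) removed this assumption for Hellinger loss. Their bound has a term of order $D/n$ and, in the arXiv version, leading constant 390. Hold-out selection by robust tests (Birgé, 2006a, 2006b; see also Baraud, 2011) leaves a remainder $\Delta_D/n$ with $\sum_De^{-\Delta_D}<\infty$.

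No bound of these forms implies (3.1). If $f$ is uniform on one bin of $\mathcal I_{D_0}$, then (3.1) gives a risk $O(1/n)$ uniformly in $D_0$. The earlier bounds become trivial for large $D_0$, because $\Delta_D\to\infty$ while the bias of each fixed partition tends to 1. The $\rho$-estimators of Baraud and Birgé (2018) on irregular step functions do adapt to such densities, but their bounds carry logarithmic factors and they do not produce a regular histogram.

**The leading constant.** For squared $\mathbb L_2$-loss and bounded densities, Stone (1985) obtained an asymptotic ratio of 1 under a mild condition. Corollary 1 shows that no rule achieves this over all densities in Hellinger loss. For selection among arbitrary candidates in $\mathbb L_1$, the factor 3 is classical (Devroye and Lugosi, 2001) and optimal (Bousquet, Kane and Moran, 2019). For tests between two arbitrary candidates in squared Hellinger loss, Modak, Balakrishnan and Suresh (2025) prove the lower bound $2+\sqrt2$, while the test of Baraud (2011) achieves $3+2\sqrt2$. These lower bounds are free to choose the candidates. In Theorem 3 the candidates are imposed, and all regular partitions must be defeated at once.

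### 4.2 Some comments

Several ideas in the proofs come from elsewhere.

- Nets and local entropy go back to Le Cam (1973) and Birgé (2006a).
- For $m=2$, $\phi$ is the test function of Baraud and Birgé (2018).
- The game of Step 4 is in the spirit of Bell and Cover (1980), and Mahalanabis and Štefankovič (2007) used randomization to lower a selection constant. The resulting inequality (5.7) for finite lists is only a tool here, and we claim no novelty for it.
- Perturbations too fine for the sample to detect are used by Bousquet, Kane and Moran (2019) and by Modak, Balakrishnan and Suresh (2025).

The logarithm is removed by Lemma 5. It shows that the histograms with at most $k$ occupied bins in one octave form a set of metric dimension $O(k)$, however many they are.

Randomization is not needed for (3.1). Let $\bar H=\mathbb E_q\,h^2(f,\hat f_{D(a)})$ and select instead the $D\in\mathcal D$ that minimizes $\mathbb E_q\,h^2(\hat f_D,\hat f_{D(a)})$. The minimum is at most $\mathbb E_q\,h^2(\hat f_{D(a_1)},\hat f_{D(a_2)})\le2\bar H$. By the triangle inequality, the resulting loss is at most $6\bar H$.

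The rule is a theoretical construction. Its constants are large, and we make no claim of computational efficiency. We do not determine the best constant in (3.1), and Theorem 2 does not apply to the penalty $D-1+(\log D)^{2.5}$ that Birgé and Rozenholc recommend in practice.

## 5 Appendix

### 5.1 Proof of Theorem 1

For $N$ binomial $\mathcal B(n,p)$, let

$$G_n(p)=\tfrac12\mathbb E\big[(\sqrt N-\sqrt{np})^2\big]=np-\sqrt{np}\;\mathbb E\sqrt N .$$

The definitions give $h^2(f,\bar f_{\mathcal I})=\sum_jp_j(1-\rho_j)$ and

$$R_n(f,\mathcal I)=1-\sum_j\rho_j\sqrt{p_j/n}\;\mathbb E\sqrt{N_j}=h^2(f,\bar f_{\mathcal I})+\frac1n\sum_j\rho_jG_n(p_j).\tag{5.1}$$

Part (i) and the upper bound in (iii) now follow from Lemma 1 below. Since $G_n(p)\le np$, (5.1) also gives $R_n(f,\mathcal I)\ge n^{-1}\sum_jG_n(p_j)$. With Lemma 1, this completes the proof of (iii).

We turn to (ii), where we may assume $D\ge2$. Since $\sum_j(1-p_j)=D-1$, part (i) gives (2.2) with the constant $\gamma_nc_*$. For $n\ge3$ we have $\gamma_nc_*\le0.24\times4e/9<0.29<c_0$. It remains to show that $\sum_jG_n(p_j)\le c_0(D-1)$ for $n=1,2$.

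For $n=1$, convexity gives

$$\sum_jG_1(p_j)=1-\sum_jp_j^{3/2}\le1-D^{-1/2}\le c_0(D-1).$$

For $n=2$, put $x=\sqrt{2p}\in[0,\sqrt2]$. Then $G_2(p)=x^2-x^3+c_0x^5/2$, and

$$\frac{c_0}2+\Big(\frac{5c_0}4-\frac12\Big)(x^2-1)-G_2(p)=\frac{(x-1)^2}4\Big[4x+2-c_0(2x^3+4x^2+6x+3)\Big].$$

The bracket is concave and takes the positive values $2-3c_0$ and $c_0$ at the endpoints, so it is positive. Summing over the bins and using $\sum_jx_j^2=2$ and $c_0>2/7$, we get

$$\sum_jG_2(p_j)\le c_0+(D-2)\Big(\frac12-\frac{3c_0}4\Big)\le c_0(D-1).$$

In both cases equality holds for $D=2$ and $p_1=p_2$. For the optimality of $c_*$, apply (i) to $f=\bar f_{\mathcal I}$ with $p_1=\dots=p_{D-1}=\lambda_*/n$. $\square$

**Lemma 1** *For $n\ge1$, $0\le p\le1$ and $\lambda=np$,*

$$(1-18/n)(1-p)\psi(\lambda)\le G_n(p)\le\gamma_n(1-p)\psi(\lambda)$$

*and*

$$\tfrac1{12}(1-p)\min\{\lambda,1\}\le G_n(p)\le(1-p)\min\{\lambda,1\}.$$

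*Proof:* We may assume $0<p<1$. Let $w(x)=1/(\sqrt x+\sqrt\lambda)$ and $u(x)=w(x)-w(x+1)$. Then

$$(\sqrt N-\sqrt\lambda)^2=(N-\lambda)\big(1-2\sqrt\lambda\,w(N)\big).$$

Writing $N$ as a sum of Bernoulli variables gives $\mathbb E[(N-\lambda)w(N)]=-\lambda(1-p)\mathbb E\,u(M)$, where $M$ is $\mathcal B(n-1,p)$. Similarly, $Z=Z_\lambda$ satisfies $\mathbb E[(Z-\lambda)w(Z)]=-\lambda\,\mathbb E\,u(Z)$. Hence

$$G_n(p)=(1-p)\lambda^{3/2}\,\mathbb E\,u(M),\qquad\psi(\lambda)=\lambda^{3/2}\,\mathbb E\,u(Z).\tag{5.2}$$

The substitution $s=t^2$ shows that $w(x)=\int_0^\infty\sigma(ds)/(s+x)$, with $\sigma(ds)=\sqrt s\,ds/[\pi(s+\lambda)]$. By the beta integral,

$$u(x)=\int\frac{\sigma(ds)}{(s+x)(s+x+1)}=\int_0^1(1-y)^x\,\omega(dy),\qquad\omega(dy)=y\Big[\int(1-y)^{s-1}\sigma(ds)\Big]dy .$$

Thus $u$ is convex and decreasing, and

$$\mathbb E\,u(M)=\int(1-py)^{n-1}\omega(dy),\qquad\mathbb E\,u(Z)=\int e^{-\lambda y}\omega(dy).$$

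For $0\le x\le1$,

$$(1-nx^2)e^{-nx}\le(1-x)^{n-1}\le\gamma_ne^{-nx}.$$

The left inequality follows from $(1-x)^ne^{nx}\ge(1-x^2)^n$. The right one holds because $(1-x)^{n-1}e^{nx}$ is maximal at $x=1/n$. Taking $x=py$ gives the first upper bound of the lemma, and also

$$\mathbb E\,u(M)\ge\mathbb E\,u(Z)-J/n,\qquad J=\int(\lambda y)^2e^{-\lambda y}\omega(dy).$$

We claim that $J\le18\,\mathbb E\,u(Z)$. This is clear if $\lambda\le4$. For $\lambda>4$, let

$$u_2(x)=\int y^2(1-y)^x\omega(dy)=\int\frac{6\,\sigma(ds)}{(s+x)(s+x+1)(s+x+2)(s+x+3)}.$$

Then $J=\lambda^2\mathbb E\,u_2(Z)=\mathbb E[Z(Z-1)u_2(Z-2);\,Z\ge2]$. For $k\ge3$, comparing integrands gives

$$k(k-1)u_2(k-2)\le\frac{6k}{k-2}u(k)\le18u(k).$$

For $k=2$ we have $2u_2(0)\le2u(0)\le14u(2)$, since for $\lambda\ge4$

$$\frac{u(0)}{u(2)}=(\sqrt2+\sqrt3)\,\frac{(\sqrt\lambda+\sqrt2)(\sqrt\lambda+\sqrt3)}{\sqrt\lambda\,(\sqrt\lambda+1)}<7.$$

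This proves the claim, and with it the first lower bound.

Next, Jensen's inequality and $\mathbb EM\le\lambda$ give

$$\lambda^{3/2}\mathbb E\,u(M)\ge\lambda^{3/2}u(\lambda)=\frac{\lambda}{2(\sqrt\lambda+\sqrt{\lambda+1})^2}\ge\frac\lambda{8\lambda+4}\ge\frac{\min\{\lambda,1\}}{12}.$$

The last upper bound follows from $\lambda^{3/2}u(0)\le\lambda$ and from $\gamma_n\psi\le0.24e<1$, which uses the next lemma. $\square$

**Lemma 2** *The function $\psi$ is continuous and tends to $1/8$ at infinity. Moreover $\psi(1)>0.226$ and $\psi\le0.24$.*

*Proof:* Continuity is clear. As $\lambda\to\infty$, $\sqrt{Z_\lambda}-\sqrt\lambda$ converges in law to $\mathcal N(0,1/4)$. Its square is at most $(Z_\lambda-\lambda)^2/\lambda$, which is bounded in $\mathbb L_2$ for $\lambda\ge1$. This gives the limit. Also $\psi(1)=1-e^{-1}\sum_k\sqrt k/k!>0.226$, the sum being less than $2.102$.

Let $c=0.24$. Since $\psi(\lambda)\le\lambda$, we may assume $y=2\lambda\ge0.48$. Let $v=\mathrm{Var}\sqrt{Z_\lambda}$. By squaring, $\psi(\lambda)\le c$ is equivalent to

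$$y(2c-v)-2c^2\ge0.\tag{5.3}$$

Write $v=\frac12\mathbb E(\sqrt Z-\sqrt{Z'})^2$ with two independent copies of $Z_\lambda$. The sum $Y=Z+Z'$ is Poisson with mean $y$. Given $Y=k\ge1$, the variable $T=(Z-Z')/k$ is an average of $k$ independent random signs, and

$$\tfrac12(\sqrt Z-\sqrt{Z'})^2=\tfrac k2\big(1-\sqrt{1-T^2}\big)\le\tfrac k4(T^2+T^4).$$

Therefore $v\le\mathbb E\,v_Y$, where $v_0=0$ and $v_k=\frac14+\frac{3k-2}{4k^2}$. The values $v_1,\dots,v_5$ are $\frac12,\frac12,\frac49,\frac{13}{32},\frac{19}{50}$, and the later ones are smaller.

It follows that $e^y$ times the left-hand side of (5.3) is at least

$$-2c^2+\sum_{k\ge1}\big[k(2c-v_{k-1})-2c^2\big]\frac{y^k}{k!}\ \ge\ Q_1(y)+Q_2(y),$$

where

$$Q_1(y)=-0.1152+0.3648y-0.0776y^2-0.0292y^3,\qquad Q_2(y)=0.001y^4+0.002y^5+0.0006y^6.$$

On $[0.48,2]$, $Q_1$ is concave, with $Q_1(0.48)>0.038$ and $Q_1(2)=0.0704$. So it is positive there. For $y=2+x$ with $x\ge0$,

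$$Q_1(y)=0.0704-0.296x-0.2528x^2-0.0292x^3,\qquad Q_2(y)\ge0.1184+0.3072x+0.328x^2+0.184x^3 .$$

The sum is positive, which proves (5.3). $\square$

### 5.2 Proof of Theorem 2

We write $C$ for constants depending only on $m$. Since $h^2\le1$, we may assume $n\ge m^2$. Fix $D$ and let $R=R_n(f,D)$. We must bound the risk of $\hat D$ both by $C(R+1/n)$ and by $(3+\varepsilon)R+C(1+\log D)/n$, so we may also assume $R\le1/3$. By Lemma 3 below, the event $\{D\notin\mathcal D\}$ then contributes at most $C/n$.

**The effect of splitting the sample.** Let $\hat k\ge k_D$ be the number of nonempty bins of $\hat f_D$. By (2.3),

$$\mathbb E\,\hat k\le\sum_j\min\{np_j,1\}\le1+nV\le1+12nR.\tag{5.4}$$

Let $d=h^2(\hat f_D,t_D)$, let $\hat p_j=N_j/n$, and let $N'_j$ be the counts among the first $n_1$ observations. Given $(N_j)$, each $N_j'$ is hypergeometric, so $N'_j/n_1$ has mean $\hat p_j$ and variance $\hat p_j(1-\hat p_j)n_2/[n_1(n-1)]$. Since $2d\le\sum_{N_j>0}(N'_j/n_1-\hat p_j)^2/\hat p_j$,

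$$\mathbb E\,d\le\frac{n_2(\mathbb E\,\hat k-1)}{2n_1(n-1)}\le\frac{11R}{m^2}.\tag{5.5}$$

Here we used that $n_1$ and $n-1$ are at least $3n/4$.

**Comparison with one entry.** Condition on the first $n_1$ observations, which determine the list. Write $s_a=\sqrt{g_a}$ and $H_a=h^2(f,g_a)$, and fix an entry $a_1=b$. For given $a_2,\dots,a_m$, let $\phi$ and $z$ be as in Step 4 and let $W=\sum_{i=1}^mH_{a_i}$.

The inequality between arithmetic and geometric means gives, pointwise,

$$3\sqrt f\,s_b\le f(1+\phi)+s_b^2+\sqrt f\,z.$$

Integrating, we obtain

$$W/m\le3H_b+P\phi.\tag{5.6}$$

Since $-1\le\phi\le m-1$,

$$\sqrt f\,|\phi|\le|s_b-z|+(m-1)|\sqrt f-z|\le2\sum_i|s_{a_i}-\sqrt f|,$$

and so $P\phi^2\le8mW$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to $x=-\phi/(16m^3)$. By independence,

$$\mathbb E\exp\{\nu(P-P')\phi\}\le\exp\{\nu W/(2m^2)\}.$$

Define

$$\xi=\max_{a_2,\dots,a_m}\Big\{(P-P')\phi-\frac W{m^2}-\frac1\nu\sum_{i\ge2}\Delta_{a_i}\Big\}.$$

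By Lemma 4 below,

$$\mathbb E\,e^{\nu\xi}\le\Big(\sum_ae^{-\Delta_a-\nu H_a/(2m^2)}\Big)^{m-1}\le2^{m-1}.$$

Hence $\mathbb E\,\xi\le m/\nu\le C/n$.

By (5.6), for all $a_2,\dots,a_m$,

$$\Big(\frac1m-\frac1{m^2}\Big)W\le3H_b+P'\phi+\frac1\nu\sum_{i\ge2}\Delta_{a_i}+\xi .$$

Average this with respect to $q$. Using (3.3) and $\mathbb E_qW\ge(m-1)\mathbb E_qH_a$, we get

$$\mathbb E_q\big[(1-1/m)^2H_a+me_a\big]\le3H_b+\mathrm{pen}(b)+\xi .$$

Since $h(f,\hat f_{D(a)})\le\sqrt{H_a}+\sqrt{e_a}$, the Cauchy–Schwarz inequality yields

$$\mathbb E_q\,h^2(f,\hat f_{D(a)})\le\Gamma_m\big[3H_b+me_b+m\Delta_b/\nu+\xi\big],\qquad\Gamma_m=(1-1/m)^{-2}+1/m.\tag{5.7}$$

**Two choices of the entry.** Suppose that $D\in\mathcal D$, and let $\ell=h^2(f,\hat f_D)$, so that $\mathbb E\,\ell=R$.

First let $b$ be the entry $t_D$ with weight $2\log D$. Then $e_b\le d$ and $H_b\le(1+1/m)\ell+(m+1)d$. By (5.5) and (5.7),

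$$R_n(f,\hat D)\le\Gamma_m\Big[3+\frac3m+\frac{11(4m+3)}{m^2}\Big]R+C\,\frac{1+\log D}n .$$

This gives (3.2) for $m$ large enough.

Next let $l$ be the octave of $D$. By maximality, $\mathcal N_{k_D,l}$ provides an entry $b$ with $h^2(g_b,t_D)\le k_D/(2n)$. This entry depends only on the first $n_1$ observations, and

$$H_b\le3\Big(\ell+d+\frac{k_D}{2n}\Big),\qquad e_b\le2d+\frac{k_D}n,\qquad\Delta_b=Ak_D.$$

Now (5.4), (5.5) and (5.7) give $R_n(f,\hat D)\le C(R+1/n)$. This proves (3.1). $\square$

**Lemma 3** *If $R_n(f,D)\le1/3$, then $\mathbb P[D\notin\mathcal D]\le2e^{-cn}$ for a universal $c>0$.*

*Proof:* Call a bin good if $\rho_j\ge1/4$ and $np_j\ge1/16$. By (5.1),

$$\tfrac23\le\sum_jp_j\rho_j\min\{1,\sqrt{np_j}\},$$

so the good bins have total probability at least $5/12$.

Cut each good bin into three consecutive intervals on which $\sqrt f$ has the same integral. By the Cauchy–Schwarz inequality, each such interval $J$ satisfies $P(J)|J|\ge p_j/(144D)$. Hence $P(J)\ge p_j/144$ and $|J|\ge1/(144D)$. If both outer intervals of some good bin contain one of the first $n_1$ observations, then $D\in\mathcal D$.

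The probability that no good bin has this property decreases with the sample size. A Poisson variable with mean $n_1/2$ is at most $n_1$ with probability at least $1/2$. Passing to a Poisson sample with that mean size, we obtain

$$\mathbb P[D\notin\mathcal D]\le2\prod_{j\text{ good}}\big[1-(1-e^{-x_j})^2\big],\qquad x_j=\frac{n_1p_j}{288}\ge\frac{np_j}{384}\ge\frac1{6144}.$$

The function $-x^{-1}\log[1-(1-e^{-x})^2]$ is positive and continuous on $(0,\infty)$, and tends to 1 at infinity. It is therefore bounded below by a positive constant on $[1/6144,\infty)$, and the result follows. $\square$

**Lemma 4** *If $A=A(m)$ is large enough, then for every sample and every density $f$,*

$$\sum_a\exp\{-\Delta_a-\nu H_a/(2m^2)\}\le2.$$

*Proof:* Entries of the first kind contribute at most $\pi^2/6<5/3$. Note that $\nu/(2m^2)\ge\alpha n$ with $\alpha=1/(64m^7)$.

Fix $k$ and $l$, and let $\eta=\sqrt{k/n}$. For $j\ge0$, the points of $\mathcal N_{k,l}$ within distance $2^j\eta$ of $\sqrt f$ lie in a ball of radius $2^{j+1}\eta$ centred at one of them. Applying Lemma 5 below $j+2$ times covers them by $e^{C_0k(j+2)}$ open balls of radius $\eta/2$. Each of these balls contains at most one of the points. Summing over dyadic shells gives

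$$\sum_{a\in\mathcal N_{k,l}}e^{-\alpha nH_a/2}\le e^{2C_0k}+\sum_{j\ge1}\exp\big\{k\,[C_0(j+2)-\alpha4^{j-2}]\big\}\le C^k.$$

Call $l$ near if some entry of $\mathcal N_{k,l}$ has $H_a\le1/8$. Two such entries $t_D$ and $t_{D'}$ satisfy $h^2(t_D,t_{D'})\le1/2$. Since $t_D\le D$ and the support of $t_{D'}$ has length at most $k/D'$,

$$\tfrac12\le\int\sqrt{t_Dt_{D'}}\le\sqrt{kD/D'}.$$

So $D'\le4kD$, and at most $2+\log_2(4k)\le4k$ octaves are near.

In each of the at most $5n^2$ other octaves that meet $\mathcal D$, we have $e^{-\alpha nH_a}\le e^{-\alpha n/16}e^{-\alpha nH_a/2}$. Entries of the second kind thus contribute at most

$$\sum_{k\ge1}e^{-Ak}\big(4k+5n^2e^{-\alpha n/16}\big)C^k.$$

For $A$ large this is at most $1/3$, uniformly in $n$. $\square$

**Lemma 5** *Let $S$ be the set of functions $\sqrt{t_D}$ with $D$ in a given octave and $k_D\le k$. For $u\in S$ and $r>0$, the set $\{v\in S:\|v-u\|\le r\}$ can be covered by at most $e^{C_0k}$ open balls of radius $r/2$ centred in $S$, where $C_0$ is universal.*

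*Proof:* Write $u=\sqrt{t_{D_1}}$, $v=\sqrt{t_D}$ and $w=v-u$. Let $\tau=1/(4D_1)$ and $M=500$. The bins of $\mathcal I_D$ and $\mathcal I_{D_1}$ have lengths in $(2\tau,8\tau)$. The function $w$ is constant on each piece of their common refinement. Call a piece short if its length is less than $\tau$, and long otherwise.

A short piece $J$ has one endpoint $x$ that belongs only to the grid of $\mathcal I_{D_1}$, and another that belongs only to the grid of $\mathcal I_D$. The piece $J'$ on the other side of $x$ is long, because consecutive points of either grid are more than $2\tau$ apart. Moreover $v$ is constant on $J\cup J'$.

Define $w'$ by keeping $w$ on the long pieces and giving each short piece $J$ the value of $w$ on $J'$. Each long piece is extended by at most two shorter ones. Hence

$$\|w'\|^2\le3r^2,\qquad\|w-w'\|\le3r.$$

We approximate $w'$ and $w-w'$ separately.

*The function $w'$.* Its steps have length at least $\tau$. Project it onto the step functions on $\mathcal I_{MD_1}$. Each bin of this partition has at most one jump of $w'$ in its interior. A jump between values $\beta$ and $\beta'$ costs at most $(2\tau/M)(\beta^2+\beta'^2)$ in squared error. The total squared error is thus at most $4\|w'\|^2/M\le12r^2/M$.

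The function $w'$ vanishes outside the nonempty bins of $t_{D_1}$ and their three neighbours on each side. Its projection therefore lies in a ball of radius $2r$ in a space of dimension at most $7kM$, and this space does not depend on $v$. That ball has an $r/\sqrt M$-net with at most $(1+4\sqrt M)^{7kM}$ points.

*The function $w-w'$.* On a short piece $J$ it equals $u|_{J'}-u|_J$, and elsewhere it vanishes. It thus has the form $\sum_\iota c_\iota\mathbb 1_{J_\iota}$, where $\iota$ ranges over the at most $4k$ pairs made of a jump point of $u$ and a side of that point. The coefficient $c_\iota\ne0$ depends only on $u$. The interval $J_\iota$ starts at the jump point, lies on the given side, and has length $\delta_\iota\in[0,\tau)$.

These intervals are disjoint, so $\sum_\iota c_\iota^2\delta_\iota\le9r^2$. Shorten each $J_\iota$ so as to round $c_\iota^2\delta_\iota$ down to a multiple of $r^2/(4kM)$. The squared error is at most $r^2/M$. The result is described by at most $4k$ nonnegative integers with sum at most $36kM$, which leaves at most $2^{40kM}$ possibilities.

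Altogether, $v$ is within distance $(\sqrt{12}+2)r/\sqrt M<r/4$ of one of at most $e^{C_0k}$ functions that do not depend on $v$. Moving each useful centre to a point of $S$ finishes the proof. $\square$

### 5.3 Proof of Theorem 3

We construct $K$ points such that no moderate grid passes through all of them, although each set of $K-1$ of them lies on such a grid. The best point to miss will be hidden from the sample.

Choose an integer $K\ge5$ such that, with $\kappa=1-2/\sqrt K$,

$$\kappa\,(3-3/K)>(3-\varepsilon)(1+1/K).\tag{5.8}$$

Choose a positive step density $g_0$ on a regular partition with $\|g_0-f_0\|_1\le\varepsilon/2$. Then choose $G\ge3K$ such that $g_0$ is constant on the bins of $\mathcal I_G$ and gives mass at most $\varepsilon/4$ to $[0,3K/G)$. These objects stay fixed as $n\to\infty$. All estimates below are uniform in the rule and in the densities that we construct.

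**The points.** By Bertrand's postulate there are distinct primes $r_1,\dots,r_K$, all of exact order $n^{2/(4K-1)}$. Let

$$Q=\prod_lr_l,\qquad\delta=\frac1{GQ},\qquad D_l=\frac{GQ}{r_l}.$$

Then

$$n^{-2/3}=o(\delta),\qquad\delta=o(n^{-1/2}),\qquad D_l=o(n\delta).\tag{5.9}$$

Let $a_l\in\{1,\dots,r_l-1\}$ be the inverse of $Q/r_l$ modulo $r_l$, and set

$$y_l=(3l-2+a_l/r_l)/G .$$

The grid of $\mathcal I_{D_i}$ contains the multiples of $1/G$, the points $y_l$ with $l\ne i$, and $y_i-\delta$.

Let $d_l(D)$ be the distance from $y_l$ to the grid of $\mathcal I_D$. By the Chinese remainder theorem, $G\sum_ly_l\equiv1/Q$ modulo 1. So $D/Q$ is within $DG\sum_ld_l(D)$ of an integer. For $D\le\sqrt n\le Q/2$, this gives $\sum_ld_l(D)\ge\delta$.

Put $x_l(D)=\min\{d_l(D)/\delta,1\}$ and

$$L_i(D)=\sum_{l\ne i}x_l(D)+2\big(1-x_i(D)\big)\ \text{ if }D\le\sqrt n,\qquad L_i(D)=3\ \text{ if }D>\sqrt n.$$

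Then $0\le L_i\le K+1$. Since $\sum_lx_l(D)\ge1$ for $D\le\sqrt n$,

$$\frac1K\sum_iL_i(D)\ge3-\frac3K\quad\text{for all }D\ge1.\tag{5.10}$$

**The densities.** Let $g=g_0$ on $[3K/G,1]$. For $l\le K$, let $g=H$ on $[(3l-3)/G,y_l)$ and $g=H/K$ on $[y_l,3l/G)$, where $H$ makes $g$ a density. The number $H$ lies between one and three times the mean of $g_0$ on $[0,3K/G)$.

Cut $A_i=[y_i-\delta,y_i)$ into $n^3$ equal blocks, and each block into $K$ equal parts. Let $\zeta$ select one part in each block. Define $f_{i,\zeta}$ to be $H(K-1+1/K)$ on the selected parts, $H/K$ on the rest of $A_i$, and $g$ outside $A_i$.

On each block, $f_{i,\zeta}$ has mean $H$ and $\sqrt{f_{i,\zeta}}$ has mean at most $2\sqrt{H/K}$. Hence $(\sqrt{f_{i,\zeta}}-\sqrt H)^2$ has mean at least $2\kappa H$ there. Each $f_{i,\zeta}$ is a density within $\mathbb L_1$-distance $\varepsilon$ of $f_0$. It lies between $1/B$ and $B$ for some $B$ independent of $n$.

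Let $\zeta$ be uniformly distributed. Whenever no block contains two of the points $z_1,\dots,z_n$, the average of $\prod_jf_{i,\zeta}(z_j)$ equals $\prod_jg(z_j)$. The exceptional set has probability at most $1/n$ under $g$. So the averaged law of the sample is within total variation $1/n$ of its law under $g$.

**The oracle.** Let $f=f_{i,\zeta}$. It is constant on every bin of $\mathcal I_{D_i}$ except the one starting at $y_i-\delta$. That bin has length $r_i\delta$, and $\bar f_{D_i}=H/K+O(1/r_i)$ on it. The set $A_i$ contributes at most $\frac12\int_{A_i}(f+\bar f_{D_i})$ to the bias, and the rest of the bin contributes $O(\delta/r_i)$. By (2.2) and (5.9), we have $D_i\le\sqrt n$ for large $n$, and

$$R_n(f,D_i)\le\frac{H\delta}2\big[1+1/K+o(1)\big].\tag{5.11}$$

**The loss for all $D$.** We claim that, with probability $1-o(1)$ under $f=f_{i,\zeta}$, simultaneously for all $D$,

$$h^2(f,\hat f_D)\ge\frac{H\delta}2\big[\kappa L_i(D)-o(1)\big].\tag{5.12}$$

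*Case $D\le\sqrt n$.* Let $\Lambda=1/(2\sqrt n)$, so that $\delta=o(\Lambda)$ and every bin has length at least $2\Lambda$. Suppose that $U$ and $U'$ are disjoint subsets of one bin, with $|U|\le\delta$ and $|U'|=\Lambda$, and that $\sqrt f$ equals a constant $\beta$ on $U'$. The triangle and Cauchy–Schwarz inequalities give, for every constant $t$,

$$\int_{U\cup U'}(\sqrt f-t)^2\ge(1+\delta/\Lambda)^{-1}\int_U(\sqrt f-\beta)^2.\tag{5.13}$$

For $l\ne i$ with $d_l>0$, the point $y_l$ splits its bin into a part of length $d_l$ and a part of length at least $\Lambda$. Take $U$ of length $\delta x_l$ in the first part and $U'$ in the second, both adjacent to $y_l$. The integral on the right of (5.13) is $H(1-K^{-1/2})^2\delta x_l\ge\kappa H\delta x_l$.

If $d_i<\delta$, consider the bin that ends at the grid point nearest to $y_i$. It contains $U=[y_i-\delta,y_i-d_i)$ and $U'=[y_i-\delta-\Lambda,y_i-\delta)$. Counting the complete blocks in $U$ shows that the integral is at least $2\kappa H\delta(1-x_i-n^{-3})$.

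For large $n$, the sets attached to different points are disjoint. Adding their contributions gives (5.12).

*Case $\sqrt n<D\le4Bn$.* Here $np_j\ge1/(4B^2)$ for all $j$. By continuity and the central limit theorem, there is $c>0$ such that

$$\mathbb E\exp\{-(\sqrt{Z_\lambda}-\sqrt\lambda)^2\}\le e^{-2c}\quad\text{for all }\lambda\ge1/(4B^2).$$

The counts are distributed as independent Poisson variables conditioned on having sum $n$, an event of probability at least $1/(e\sqrt n)$. By Markov's inequality,

$$\mathbb P\Big[\sum_j(\sqrt{N_j}-\sqrt{np_j})^2\le cD\Big]\le e\sqrt n\,e^{-cD}.$$

The sum of these bounds over $D>\sqrt n$ is $o(1)$. Outside these events, since $\rho_j\le1$,

$$h^2(f,\hat f_D)\ge h^2(\bar f_D,\hat f_D)\ge\frac c{2\sqrt n}.$$

By (5.9), this implies (5.12).

*Case $D>4Bn$.* The support of $\hat f_D$ has probability at most $Bn/D<1/4$. Hence $h^2(f,\hat f_D)\ge1/2$, and (5.12) holds.

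**Conclusion.** Apply (5.12) with $D=\hat D$, take expectations and average over $\zeta$. Since $L_i$ is bounded, we may replace the averaged law of the sample by its law under $g$, with an error $o(1)$. That law does not depend on $i$. Averaging over $i$ and using (5.10), we find a pair $(i,\zeta)$ with

$$R_n(f_{i,\zeta},\hat D)\ge\frac{H\delta}2\big[\kappa(3-3/K)-o(1)\big].$$

Together with (5.8), (5.9) and (5.11), this proves the theorem. $\square$

### 5.4 Proof of Corollary 1

Let $f\in\mathcal F$. For fixed $n$, each $R_n(f,D)$ is positive and $R_n(f,1)<1$. Also $R_n(f,D)\to1$ as $D\to\infty$, because the support of $\hat f_D$ has length at most $n/D$. So $R_n^*(f)$ is positive and is attained at some $D_n$. Since $\bar f_D\to f$ in $\mathbb L_1$, (2.2) shows that $R_n^*(f)\to0$.

Choose $\tau>0$ such that sets of length at most $\tau$ have probability at most $1/2$. Either more than $\tau D$ bins have $np_j\ge1$, or the other bins have total probability at least $1/2$. Hence $\sum_j\min\{np_j,1\}\ge\min\{\tau D,n/2\}$. By (5.4), for large $n$,

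$$\tau D_n\le1+12nR_n^*(f).$$

If $nR_n^*(f)$ were bounded along a subsequence, $D_n$ would be bounded along it too. Some fixed $D$ would then have zero bias, contradicting $f\in\mathcal F$. Therefore $nR_n^*(f)\to\infty$ and $1+\log D_n=o(nR_n^*(f))$. The first statement follows from (3.2).

Now let $(\hat D_n)$ be any sequence of rules, and put

$$O_j=\bigcup_{n\ge j}\big\{f:\ R_n(f,\hat D_n)>(3-1/j)R_n^*(f)\big\}.$$

Every rule satisfies

$$|R_n(f,\hat D)-R_n(f',\hat D)|\le n\|f-f'\|_1+\|f-f'\|_1^{1/2},$$

and the same bound holds for $R_n^*$. So $O_j$ is open in the complete metric space of densities. It is dense by Theorem 3. The complement of $\mathcal F$ is a countable union of closed sets with empty interior. Hence $\mathcal F\cap\bigcap_jO_j$ is residual, and it is dense by Baire's theorem. The upper limit is at least 3 on this set. $\square$
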